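\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}

\title{The Size of the Convex Hull for Mixed Integer Bilevel\\ Linear Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tahernejad and Ralphs showed that the convex hull of the feasible region of a
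mixed integer bilevel linear optimization problem (MIBLP) is a rational
polyhedron if the relaxation is bounded and the linking variables are integer.
Their theorem leaves open how large this polyhedron can be. In the first part
of this paper, we drop both assumptions and bound the size of the closed convex
hull. In fixed dimension, with $m$ constraints, $\sigma$-bit coefficients, and
$r_1$ and $r_2$ integer variables at the two levels, it has at most
$m^{O(1)}\sigma^{r_1+2^{r_2+2}}$ vertices.

In the second part, we construct bounded pure integer instances with a fixed
number of constraints and $\Omega(\sigma^{r_1+2^{r_2-8}-5})$ vertices. The
worst-case exponent of $\sigma$ is therefore $r_1+\Theta(2^{r_2})$, against
$r_1+r_2-1$ for single-level integer problems. For the number of facets of pure
integer instances, we show that the exponent is $\Theta(r_12^{r_2})$ when
$r_2\le r_1\le 2^{r_2-5}$. All bounds are unconditional.
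\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a leader commits to a decision and a
follower answers it optimally. This paper concerns \emph{mixed integer bilevel
linear optimization problems} (MIBLPs). Cutting-plane methods for these problems
approximate the convex hull of the feasible region $\F$, as they do for
\emph{mixed integer linear optimization problems} (MILPs), so the structure of
that hull is a basic question.

For MILPs, the answer came in two stages. \citet{Meyer} proved that the hull is
a rational polyhedron. \citet{Shev} and \citet{HL} then found that integer hulls
in fixed dimension have polynomially many vertices. For $m$ inequalities with
$\sigma$-bit coefficients in $n$ integer variables, \citet{CHKM} obtained the
bound $O(m^n\sigma^{n-1})$, and \citet{BHL} showed that the exponent $n-1$ is
best possible.

For MIBLPs, the first stage is Theorem~1 of \citet{TR}: if the linear relaxation
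is bounded and all linking variables are integer, then $\conv(\F)$ is a rational
polyhedron. Their proof uses the result of \citet{BRS} that $\cl(\F)$ is a
finite union of MILP-representable sets, and it gives no bound on the size of
the hull. The work closest to the second stage is algorithmic. \citet{KQR} and,
without boundedness, \citet{SC} solve pure integer instances in polynomial time
in fixed dimension. They rely on the parametric integer programming of
\citet{Kannan} and \citet{ES}. The partition in Theorem~4.1 of \citet{ES} can be
combined with the bound of \citet{CHKM} to count vertices, but the resulting
exponent contains a product of flatness constants and is of order
$r_2^{\Theta(r_2)}$. Here $r_1$ and $r_2$ are the numbers of integer variables
of the leader and the follower. We know of no earlier lower bound beyond the
single-level one.

We show that the worst-case number of vertices is
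\[
\sigma^{\,r_1+\Theta(2^{r_2})}
\]
when the numbers of variables and constraints are fixed. An integer variable of
the leader thus costs one factor of $\sigma$, as in an MILP, while the exponent
grows geometrically with the number of integer variables of the follower.
Continuous variables do not appear in the exponent. The upper bound needs
neither assumption of \citet{TR}, and the lower bound holds under both.

After fixing notation in Section~\ref{sec:miblp}, we proceed in two parts. In
the first, Section~\ref{sec:convex} describes $\cl(\F)$ in terms of lattice-free
sets and Section~\ref{sec:upper} proves the upper bounds
(Theorem~\ref{thm:upper}). In the second, Section~\ref{sec:lower} constructs
instances with many vertices and facets (Theorem~\ref{thm:lower}).
Section~\ref{sec:conclusions} lists what remains open.

\section{Mixed Integer Bilevel Optimization}\label{sec:miblp}

\subsection{Formulation}

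We use the notation of \citet{TR}. The leader chooses
$x\in X=\Z_+^{r_1}\times\R_+^{n_1-r_1}$ and the follower chooses
$y\in Y=\Z_+^{r_2}\times\R_+^{n_2-r_2}$. For $i=1,2$, the $m_i$ constraints of
level $i$ define
\[
\PP_i(x)=\{y\in\R_+^{n_2}\mid G^iy\ge b^i-A^ix\}.
\]
The \emph{bilevel feasible region} is
\[
\F=\left\{(x,y)\in X\times Y \;\middle|\; y\in\PP_1(x),\
y\in\argmin\{d^2y'\mid y'\in\PP_2(x)\cap Y\}\right\},
\]
and the MIBLP is to minimize $cx+d^1y$ over $\F$. Our object of study is
\[
\QQ=\cl(\conv(\F)).
\]
We write $z=(x,y)$, $n=n_1+n_2$, $m=m_1+m_2+n$ and $q=r_2$. The linear
constraints of both levels, including non-negativity, are written as
$f_i(z)\ge0$ for $i=1,\dots,m$. They define the relaxation $\PP$. The set of all
$z\in\R^n$ that satisfy the $r_1+r_2$ integrality conditions is $\M$.

\subsection{Assumptions}

The data are rational. After scaling, we take them to be integers of absolute
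value at most $2^\sigma$, and we let $m,\sigma\ge2$. The theorem of \citet{TR}
has the following two hypotheses, which we impose only where stated.

\begin{assumption}\label{as:bounded}
$\PP$ is bounded.
\end{assumption}
\begin{assumption}\label{as:linking}
Every nonzero column of $A^2$ belongs to an integer variable.
\end{assumption}

A \emph{constant} is a number that depends only on $n$, and the same applies to
the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$. Those hidden in
$\Theta(\cdot)$ are absolute. A rational number, vector, matrix or affine
function is \emph{short} if its entries have encoding length $O(\sigma)$. A set
is \emph{lattice-free} if it contains no integer point at all. The \emph{width}
of a row vector $\pi$ on a nonempty set $K$ is
$\sup_{w\in K}\pi w-\inf_{w\in K}\pi w$.

\subsection{Results from Integer Optimization}

We use the following known facts, always in constant dimension.
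\begin{description}
\item[(T1)] If a pointed polyhedron $\TT$ is given by any number of short
inequalities and $\TT\cap\M\ne\emptyset$, then $\conv(\TT\cap\M)$ is a rational
polyhedron with short vertices and the same recession cone as $\TT$
(\citealp{Meyer}; \citealp[Section~4.8]{CCZ}).
\item[(T2)] The integer hull of a polyhedron in $\R^d$ given by a constant
number of short inequalities has $O(\sigma^{d-1})$ vertices \citep{CHKM}.
\item[(T3)] A finite system of linear inequalities with no solution in $\Z^q$
has a subsystem of at most $2^q$ inequalities with no solution in $\Z^q$
\citep{Doignon,Bell,Scarf}.
\item[(T4)] On every nonempty lattice-free rational polyhedron, some nonzero
integer vector has width at most a constant. This is Khinchin's flatness
theorem; see \citet[Section~2]{ES} for this form.
\item[(T5)] An arrangement of $h\ge1$ hyperplanes divides an affine space of
dimension $d$ into $O(h^d)$ relatively open faces.
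\end{description}
We also use Fourier--Motzkin elimination on systems of weak and strict
inequalities. When a constant number of variables is eliminated, each new
inequality combines a constant number of old ones, with multipliers that do not
depend on the constant terms. Short integer inequalities therefore give short
integer inequalities.

\section{Convexification}\label{sec:convex}

\subsection{Description by Lattice-free Sets}

For $z=(x,y)$, let
\[
\widehat K(z)=\{w\in\R^q\mid (w,w')\in\PP_2(x)\text{ and }d^2(w,w')<d^2y
\text{ for some }w'\in\R^{n_2-q}\}.
\]
The integer points of $\widehat K(z)$ are the integer parts of the follower's
improving solutions. Hence
\begin{equation}\label{eq:F}
\F=\{z\in\PP\cap\M\mid \widehat K(z)\text{ is lattice-free}\}.
\end{equation}
Eliminating $w'$ describes $\widehat K(z)$ by $m^{O(1)}$ inequalities of the
form $g_iw\le\beta_i(z)$ or $g_iw<\beta_i(z)$. The vectors $g_i$ and the affine
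functions $\beta_i$ are short and have integer coefficients.

\begin{definition}[Piece]
Choose $k\le2^q$ of these rows, forming a matrix $G$ and an affine map
$\beta(\cdot)$. Let $\lhd$ prescribe either $\le$ or $<$ for each row, and put
\[
K(\beta)=\{w\in\R^q\mid Gw\lhd\beta\}\qquad\text{for }\beta\in\R^k.
\]
A \emph{piece} is the set of all $z\in\PP\cap\M$ for which $K(\beta(z))$ is
lattice-free and a prescribed subset of the inequalities $f_i(z)\ge0$ holds
strictly.
\end{definition}

\begin{proposition}\label{prop:pieces}
The set $\cl(\F)$ is the union of $m^{O(1)}$ pieces.
\end{proposition}
\begin{proof}
Since $g_iw$ is an integer for $w\in\Z^q$, fact (T3) applies to strict rows as
well. By \eqref{eq:F}, $\F$ is then the union of $m^{O(1)}$ pieces in which no
$f_i$ is required to be positive. Let $Z$ be one of them. For a vector $u$ that
vanishes on the integer coordinates, put
\[
Z_u=\{z\mid z+\varepsilon u\in Z\text{ for all sufficiently small }
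\varepsilon>0\}\subseteq\cl(Z).
\]
This set is again a piece. To obtain it from $Z$, require $f_i>0$ if $f_i$
decreases along $u$, make row $i$ of $G$ weak if $\beta_i$ increases along $u$,
and make it strict if $\beta_i$ decreases. Because $Gw$ is integer, one
threshold for $\varepsilon$ serves all $w\in\Z^q$. By (T5), only $m^{O(1)}$
different sets $Z_u$ arise.

Now let $z\in\cl(Z)$. Choose $z'\in Z$ so close to $z$ that their integer
coordinates agree and each $f_i$ and $\beta_i$ is either constant or never
integer on the segment $(z,z']$. The whole segment then lies in $Z$, so
$z\in Z_{z'-z}$.
\end{proof}

\subsection{Polyhedrality}

\begin{proposition}\label{prop:poly}
The set $\QQ$ is a rational polyhedron with $m^{O(1)}$ extreme rays. Its
vertices are short and belong to $\cl(\F)$.
\end{proposition}
\begin{proof}
Let $y,y'\in\PP_2(x)\cap Y$ with $d^2y'<d^2y$. Consider the cone of vectors on
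which each constraint row of the follower, including non-negativity, has the
same weak sign as on $y'-y$. By Carath\'eodory's theorem,
$y'-y=\sum_i\lambda_iu^i$ with $\lambda\ge0$ and at most $n_2$ short integer
generators $u^i$ of this cone. The points $y+u^i$ with $\lambda_i\ge1$ and the
point $y+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)u^i$ all lie in
$\PP_2(x)\cap Y$, and one of them is better than $y$.

Hence, in \eqref{eq:F}, it suffices to require $\bar y+w\notin\widehat K(z)$ for
all $w\in\Z^q$ with $\|w\|_\infty\le2^{O(\sigma)}$, where $\bar y$ consists of
the integer coordinates of $y$. Choosing a violated row for each such $w$
expresses $\F$ as a finite union of sets $\TT\cap\M$. Each $\TT\subseteq\PP$ is
given by short weak and strict inequalities, whose normals come from one list of
$m^{O(1)}$ vectors.

The closure of $\TT\cap\M$ is found by closing each nonempty fiber over the
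integer coordinates. To describe it, make all inequalities of $\TT$ weak. Then
add the integer inequalities that describe the projection of $\TT$ onto the
integer coordinates, replacing each strict one $\alpha z<\alpha_0$ by
$\alpha z\le\alpha_0-1$. Thus $\cl(\F)$ is a finite union of nonempty sets
$\TT'\cap\M$, where the polyhedra $\TT'\subseteq\R^n_+$ have short inequalities
and $m^{O(1)}$ normals in total.

Apply (T1) to each of these sets. The closed convex hull of a finite union of
pointed polyhedra is generated by their vertices and extreme rays
\citep{Balas}. The vertices are short points of $\cl(\F)$, and each extreme ray
is determined by $n-1$ of the normals.
\end{proof}

\paragraph{Discussion.}
Proposition~\ref{prop:poly} is preparatory. Polyhedrality of $\QQ$ also follows
from \citet{BRS} and \citet{Balas}. The first paragraph of the proof is the
proximity argument of \citet{CGST}, and \citet{SC} use the same kind of
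decomposition to bound the size of optimal solutions in the pure integer case.

\paragraph{Example.}
The closure is needed as soon as either assumption is dropped. If $x\in\Z_+$ and
the follower maximizes $y\in\Z_+$ subject to $y\le x$ and $y\le1$, then
$(1,0)\in\QQ\setminus\conv(\F)$. If $x\in[0,1]$ and the follower minimizes
$y\in\{0,1\}$ subject to $y\ge x$, then $(0,1)\in\QQ\setminus\conv(\F)$.

\section{Upper Bounds}\label{sec:upper}

\citet{HL} and \citet{CHKM} count vertices by a reflection argument. If two
feasible points $v,v'$ have similar slacks, then $2v-v'$ is feasible, so $v$ is
not a vertex. For an MIBLP, similar slacks do not ensure that the follower's
answer stays optimal. We therefore attach a certificate of optimality to each
point. For points with similar certificates, we show that $v+h(v-v')$ is
feasible for some integer $h\ge1$.

The certificate is a branching tree in the style of \citet{Lenstra} and
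\citet{Kannan}. The main work is to describe it by only $O(2^q)$ parameters,
although it may have many more nodes. Throughout this section, we fix a piece,
and with it $G$ and $\lhd$.

\subsection{Flat Directions}

A \emph{lattice flat} is a set $a+L$ with $a\in\Z^q$ and $L$ a rational linear
subspace. The next statement is essentially Lemma~3.2 of \citet{ES}. We repeat
their argument because we need the directions to be short.

\begin{proposition}\label{prop:directions}
There is a constant $\omega\in\Z_+$ with the following property. For each
subspace $L\subseteq\R^q$ of dimension $d\ge1$ with short equations, there is a
set $\DD(L)$ of $O(\sigma^{d-1})$ short integer vectors, none vanishing on $L$.
Whenever $\beta$ is rational, $E=a+L$ is a lattice flat and $K(\beta)\cap E$ is
nonempty and lattice-free, some $\pi\in\DD(L)$ has width at most $\omega$ on
$K(\beta)\cap E$.
\end{proposition}
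\begin{proof}
After an integer translation and a short unimodular change of coordinates that
depends only on $L$, we may work in $E=\R^d$. Shrinking the polyhedron
$\cl(K(\beta))$ by the factor $1/2$ about a rational point of $K(\beta)$ gives a
subset of $K(\beta)$. By (T4), some nonzero integer $\pi$ therefore has width at
most a constant $\omega$ on $K(\beta)$.

Take basic optimal dual solutions for maximizing $\pi w$ and $-\pi w$. They are
supported on linearly independent sets $I$ and $I'$ of rows. For a vector in the
pointed cone $C=\operatorname{cone}(I)\cap-\operatorname{cone}(I')$, the
multipliers on $I$ and $I'$ are unique and give an upper bound on its width.
This bound is linear and non-negative on $C$, and it is exact at $\pi$. Its
minimum over the nonzero integer points of $C$ is attained at a vertex of their
convex hull. One short inequality separates these points from the origin, so by
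(T1) and (T2) there are $O(\sigma^{d-1})$ such vertices, all short. Let $\DD(L)$
collect them over the constant number of pairs $(I,I')$.
\end{proof}

\subsection{Certificates of Optimality}

Let $\Lambda\ge1$ be a constant, to be chosen in Section~\ref{sec:extra}.

\begin{definition}[Certificate]
Let $K=K(\beta)$ be lattice-free. A \emph{certificate} for $\beta$ is a rooted
tree, which is empty if $K=\emptyset$. Each node $\nu$ carries a lattice flat
$E_\nu$ that meets $K$, and the root carries $\R^q$. Put
\[
K_\nu=K\cap E_\nu,\qquad K_\nu^+=K_\nu+\Lambda(K_\nu-K_\nu)\subseteq E_\nu .
\]
Each node is of one of two kinds.
\begin{itemize}
\item A \emph{remote} node has no children, and $K_\nu^+$ is lattice-free.
\item A \emph{branched} node has a \emph{direction} $\pi_\nu\in\Z^q$ that is not
constant on $E_\nu$, and an \emph{offset} $\tau_\nu=\lfloor\pi_\nu p\rfloor$ for
some $p\in K_\nu$. Its children are exactly those slices
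\[
E_{\nu,\ell}=\{w\in E_\nu\mid\pi_\nu w=\tau_\nu+\ell\},\qquad \ell\in\Z,
\]
that meet $K$ and contain an integer point. The child $E_{\nu,\ell}$ has
\emph{label} $\ell$.
\end{itemize}
\end{definition}

The flats at depth $j$ are pairwise disjoint and have dimension $q-j$. Since $K$
is lattice-free, no node has depth $q$. We write $\tau$ for the vector of all
offsets.

\begin{proposition}\label{prop:cert}
There are integer constants $N$ and $W$, independent of $\Lambda$, such that
each short $\beta$ with $K(\beta)$ lattice-free can be assigned a certificate
and a \emph{type} with the following properties.
\begin{enumerate}
\item[(a)] The certificate has at most $N$ nodes, its directions and offsets are
short, and $|\pi_\nu w-\tau_\nu|\le W$ for every branched $\nu$ and every
$w\in K_\nu$.
\item[(b)] There are $O(\sigma^{2^q-q-1})$ types. The type determines the
labeled tree, the kind of each node, and all directions.
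\item[(c)] The vectors $\tau$ of all certificates of one type lie in an affine
space of dimension at most $2^{q+1}-q-2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $N_0=1$, $N_{j+1}=N_j(2^{N_j}\omega+2)$, $N=N_q$ and $W=2^N\omega+1$. We
build the tree one depth at a time, keeping at most $N_j$ nodes of depth at most
$j$. Suppose that the nodes of depth $j<q$ have just been created.

\emph{Step 1: remote nodes.} For an integer $s\ge0$, consider the nodes $\nu$ of
depth $j$ for which $K_\nu^+$ meets $2^{-s}\Z^q$. This set grows with $s$ and
has at most $N$ elements. It is therefore the same for $s=s_j$ and $s=s_j+1$,
for some $s_j$ with
\[
(q-1-j)(N+1)\le s_j\le(q-1-j)(N+1)+N .
\]
Call its elements \emph{active}, and choose for each an \emph{anchor}
$a_\nu\in K_\nu^+\cap2^{-s_j}\Z^q$. The active nodes will be branched. All other
nodes of depth $j$ are declared remote.

Suppose that $\nu$ and $\rho$ are active of depth $j$, and that
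$\frac12(E_\nu+E_\rho)\subseteq E_\mu$ for a node $\mu$ of depth $i\le j$. By
convexity, $\frac12(K_\nu+K_\rho)\subseteq K_\mu$, and so
\[
\tfrac12(a_\nu+a_\rho)\in K_\mu^+\cap2^{-s_j-1}\Z^q .
\]
It follows that
\begin{equation}\label{eq:active}
\mu\text{ is active.}
\end{equation}
For $i=j$, this is the choice of $s_j$. For $i<j$, it holds because
$s_i\ge s_j+1$.

\emph{Step 2: directions.} Order the nodes of depth $j$ so that, for each
subspace $L$, the translates of $L$ appear in a lexicographic order of
$\R^q/L$. If the midpoint of two parallel nodes is a node, it then lies strictly
between them. Process the active nodes $\nu$ in this order, using the first of
the following rules that applies.

\begin{description}
\item[Rule 1.] There are a node $\rho$ of depth $j$ and a branched node $\mu$ of
smaller depth such that $\frac12(E_\nu+E_\rho)\subseteq E_\mu$, and $\pi_\mu$ is
constant on $E_\rho$ but not on $E_\nu$. Put $\pi_\nu=\pi_\mu$.
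\item[Rule 2.] There is an earlier pivot $\rho$ of depth $j$ (see Rule~3) such
that $B=\frac12(E_\nu+E_\rho)$ contains an integer point. We show below that
some node $\mu$ that is already branched has $B\subseteq E_\mu$ and $\pi_\mu$
not constant on $E_\nu$. Put $\pi_\nu=\pi_\mu$.
\item[Rule 3.] Otherwise, call $\nu$ a \emph{pivot}. Choose
$\pi_\nu\in\DD(E_\nu-E_\nu)$ of width at most $\omega$ on $K_\nu$.
\end{description}

To find $\mu$ in Rule~2, note that $B$ is a lattice flat that meets $K$, and
descend from the root. A node $\mu$ of depth less than $j$ with
$B\subseteq E_\mu$ is branched, by \eqref{eq:active}. If $\pi_\mu$ is constant
on $B$, then $B$ lies in a child of $\mu$, and we move to that child. The
descent ends in one of two ways.
\begin{itemize}
\item[(i)] It stops at a node $\mu$ of depth less than $j$ whose direction is
not constant on $B$. If $\pi_\mu$ were constant on $E_\nu$, it would not be
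constant on $E_\rho$, and Rule~1 would have applied to $\rho$. Since $\rho$ is a
pivot, $\pi_\mu$ is not constant on $E_\nu$.
\item[(ii)] It reaches a node $\mu$ of depth $j$. Comparing dimensions gives
$B=E_\mu$, so $E_\rho$, $E_\mu$ and $E_\nu$ are parallel. The node $\mu$ is
active by \eqref{eq:active} and precedes $\nu$, so it is already branched. Its
direction is not constant on $E_\mu$, and hence not constant on $E_\nu$.
\end{itemize}

\emph{Step 3: size.} In Rules~1 and~2, we have
$\frac12(K_\nu+K_\rho)\subseteq K_\mu$. The widths of $\pi_\mu$ on $K_\nu$ and on
$K_\rho$ are thus at most twice its width on $K_\mu$. Each processed node
therefore at most doubles the largest width so far. At depth at most $j$, every
$\pi_\nu$ has width at most $2^{N_j}\omega$ on $K_\nu$, which gives the bound
$N_{j+1}$ for the next depth and the bound $W$.

Directions are short by Proposition~\ref{prop:directions} and induction on the
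depth. In the same induction, $\cl(K_\nu)$ has a short description and so
contains a short point, which shows that $\tau_\nu$ is short. This proves (a).

The integer points of a flat of depth $j$ occupy $2^{q-j}$ residue classes of
$\Z^q$ modulo~$2$. Two pivots of depth $j$ cannot share a class, since Rule~2
would have applied to the later one. Hence
\begin{equation}\label{eq:pivots}
\text{there are at most $2^j$ pivots of depth $j$.}
\end{equation}

\emph{Step 4: types.} For a branched node $\nu$ of depth $j$, define
\begin{equation}\label{eq:relation}
\delta_\nu=
\begin{cases}
\tau_\nu+\gamma-2\tau_\mu & \text{under Rule 1, where $\gamma$ is the value of
$\pi_\mu$ on $E_\rho$,}\\
\tau_\nu+\pi_\mu a_\rho-2\tau_\mu & \text{under Rule 2,}\\
\tau_\nu-\pi_\nu a_\nu & \text{under Rule 3.}
\end{cases}
\end{equation}
Since $E_\rho$ is a lattice flat, $\gamma$ is an integer. Hence
$\delta_\nu\in2^{-s_j}\Z$ in all three cases. If a vector has width $b$ on
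$K_\rho$, its values at $a_\rho$ and at a point of $K_\rho$ differ by at most
$(1+\Lambda)b$. Together with Step~3 and the inclusion
$\frac12(K_\nu+K_\rho)\subseteq K_\mu$, this shows that $|\delta_\nu|$ is at
most a constant. So $\delta_\nu$ has a constant number of possible values.

Let the type record the labeled tree, the kinds and the order of the nodes, the
rule used at each branched node together with its $\rho$, $\mu$ and
$\delta_\nu$, and the directions of the pivots. Apart from these directions,
there is a constant number of possibilities. The directions at smaller depths
determine $E_\nu-E_\nu$, which leaves $O(\sigma^{q-j-1})$ choices for a pivot
$\nu$ of depth $j$. All other directions are copies. Part (b) now follows from
\eqref{eq:pivots} and
\[
\sum_{j=0}^{q-1}(q-j-1)2^j=2^q-q-1 .
\]

Finally, fix a type. Regard the offsets and the anchors of the pivots as
unknowns, listed in the order of processing, with each anchor before the offset
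of its node. In Rule~1, $\pi_\mu$ is a fixed linear combination of the
directions of the proper ancestors of $\rho$, so $\gamma$ is a fixed affine
function of their offsets. Thus \eqref{eq:relation} expresses every offset as a
fixed affine function of earlier unknowns. For a pivot of depth $j$, the
condition $a_\nu\in E_\nu$ consists of $j$ independent linear equations in
$a_\nu$, with right-hand sides affine in earlier unknowns. By
\eqref{eq:pivots}, all these equations define an affine space of dimension at
most
\[
\sum_{j=0}^{q-1}(q-j)2^j=2^{q+1}-q-2 .
\]
Projecting onto $\tau$ proves (c).
\end{proof}

\paragraph{Discussion.}
The count \eqref{eq:pivots} is the parity argument behind (T3), applied to flats
instead of points. Rules~1 and~2 let every node other than a pivot reuse an
earlier direction, at the price of a larger width. This makes $N$ very large,
but $N$ does not enter the exponent of $\sigma$.

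\subsection{Extrapolation}\label{sec:extra}

We need a set $\mathcal H$ of $N(2W+1)+1$ positive integers such that $h_2-h_1$
divides $h_1$ whenever $h_1<h_2$ are in $\mathcal H$. Sets of this kind are
familiar from number theory \citep{HB}. They exist in every size: if
$\mathcal H'$ is one and $P$ is the product of its elements, then
$\{P\}\cup(P+\mathcal H')$ is a larger one. Put $H=\max\mathcal H$ and
$\Lambda=H(H+1)$. This is not circular, because $N$ and $W$ do not depend on
$\Lambda$.

\begin{proposition}\label{prop:extra}
For each type, there is a constant number of short affine functions of
$(\beta,\tau)$ with the following property. Let $\beta$ and $\beta'$ have this
type, with offset vectors $\tau$ and $\tau'$, and put
\[
(\beta^h,\tau^h)=(\beta,\tau)+h(\beta-\beta',\tau-\tau').
\]
If each of the functions has the same sign at $(\beta^h,\tau^h)$ for all
$h=0,\dots,H$, then $K(\beta^h)$ is lattice-free for some $h\in\mathcal H$.
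\end{proposition}
\begin{proof}
Once the type is fixed, $E_\nu$ is defined by equations whose right-hand sides
are affine in $\tau$. Consider the system $w\in K(\beta)$. For each branched
$\nu$, consider also the systems that combine $w\in K(\beta)\cap E_\nu$ with one
of the conditions
\[
\pi_\nu w-\tau_\nu<-W,\qquad \pi_\nu w-\tau_\nu>W,\qquad
\pi_\nu w-\tau_\nu=\ell\quad(\ell=-W,\dots,W).
\]
Eliminating $w$ gives a constant number of short affine functions of
$(\beta,\tau)$ whose signs decide which systems are feasible. Take these
functions. Under the hypothesis, the same systems are feasible for all
$h=0,\dots,H$. Write $E_\nu^h$ and $E_{\nu,\ell}^h$ for the flats and slices
defined by $\tau^h$.

Suppose that $K(\beta^h)$ contains an integer point $w^h$ for every
$h\in\mathcal H$. Then $K(\beta)\ne\emptyset$, and we can follow $w^h$ down the
tree. If $\nu$ is branched and $w^h\in E_\nu^h$, then
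$\ell=\pi_\nu w^h-\tau_\nu^h$ is an integer. By the hypothesis and
Proposition~\ref{prop:cert}(a), we have $|\ell|\le W$, and $E^0_{\nu,\ell}$
meets $K(\beta)$. This slice is either a child of $\nu$, to which we move, or is
lattice-free. The descent thus ends at a lattice-free slice or at a remote node.

There are at most $N(2W+1)$ such ends, so two elements $h_1<h_2$ of $\mathcal H$
reach the same one. The number $\kappa=h_1/(h_2-h_1)$ is an integer and
satisfies $(1+\kappa)h_1-\kappa h_2=0$. Consider the integer point
\[
w=(1+\kappa)w^{h_1}-\kappa w^{h_2}.
\]
If the common end is a slice, then $w\in E^0_{\nu,\ell}$, because the right-hand
sides of its equations are affine in $h$. This slice is lattice-free, a
contradiction.

If the common end is a remote node $\nu$, choose
$p'\in K(\beta')\cap E_\nu^{-1}$. Such a point exists because $\nu$ is also a
node of the certificate for $\beta'$. Combining the constraints satisfied by
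$w^{h_i}$ and by $p'$ gives
\[
p^i=\frac{w^{h_i}+h_ip'}{1+h_i}\in K(\beta)\cap E_\nu^0=K_\nu,\qquad i=1,2.
\]
When we substitute $w^{h_i}=(1+h_i)p^i-h_ip'$ in the definition of $w$, the
terms in $p'$ cancel and leave
\[
w=p^1+\kappa(1+h_2)(p^1-p^2).
\]
Since $\kappa(1+h_2)\le\Lambda$, the integer point $w$ lies in $K_\nu^+$. This
contradicts the remoteness of $\nu$.
\end{proof}

\subsection{Counting Vertices and Facets}

\paragraph{Assumptions.} None.

\begin{theorem}\label{thm:upper}
For every $n$, there is a constant $C$ such that, for every MIBLP with $n$
variables, $\QQ=\cl(\conv(\F))$ is a rational polyhedron with at most
\[
m^C\sigma^{\,r_1+2^{r_2+2}}\ \text{vertices}\qquad\text{and}\qquad
m^C\sigma^{\,n(r_1+2^{r_2+2})}\ \text{facets.}
\]
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:pieces} and~\ref{prop:poly}, it suffices for the first
bound to count the vertices $v$ of $\QQ$ in one piece $Z\subseteq\cl(\F)$. They
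are all short. We sort them into classes in three steps.

First, sort by the set of $i$ with $f_i(v)=0$. By (T5), this gives $O(m^n)$
classes. Let $V$ be the affine space defined by these equations. No nonzero
vector $u$ parallel to $V$ can leave both $\beta(\cdot)$ and all integer
coordinates unchanged, since then $v\pm\varepsilon u\in Z$ for small
$\varepsilon$. Hence $\dim V\le r_1+q+2^q$.

Second, sort by the type of $\beta(v)$. By Proposition~\ref{prop:cert}, the
short vectors $(v,\tau)$ of one class then lie in an affine space of dimension
at most
\[
(r_1+q+2^q)+(2^{q+1}-q-2)=r_1+3\cdot2^q-2 .
\]

Third, let $f$ range over $f_1,\dots,f_m$ and the functions of
Proposition~\ref{prop:extra}, viewed as functions of $(z,\tau)$. Each value
$f(v,\tau)$ is short, so it is zero or has absolute value between
$2^{-O(\sigma)}$ and $2^{O(\sigma)}$. Take the hyperplanes
\[
f=0\qquad\text{and}\qquad f=\pm\left(1+\tfrac1{2H}\right)^i,
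\]
for $O(\sigma)$ consecutive integers $i$ that cover this range. Sort by the face
of this arrangement that contains $(v,\tau)$. By (T5), each class splits into
$O((m\sigma)^{r_1+3\cdot2^q-2})$ parts. The total number of classes is at most
\[
m^{O(1)}\,\sigma^{2^q-q-1}\,\sigma^{r_1+3\cdot2^q-2}
\le m^{O(1)}\sigma^{r_1+2^{q+2}} .
\]

Suppose that two distinct vertices $v,v'$ share a class. For each $f$, we have
\[
|f(v,\tau)-f(v',\tau')|\le\frac{|f(v,\tau)|}{2H},
\]
so $f$ keeps its sign at $(v,\tau)+h(v-v',\tau-\tau')$ for $0\le h\le H$. For
integer $h$ in this range, $v+h(v-v')$ therefore satisfies the linear and
integrality conditions of $Z$. By Proposition~\ref{prop:extra}, it belongs to
$Z$ for some $h\ge1$. Then $v$ lies strictly between two points of $\QQ$, a
contradiction. Each class thus contains at most one vertex.

The affine hull of a facet is spanned by at most $n$ vertices and extreme rays
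of $\QQ$. There are $m^{O(1)}$ extreme rays, so the second bound follows.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:linking}, every vertex of $\QQ$ is bilevel feasible.
Under Assumptions~\ref{as:bounded} and~\ref{as:linking}, $\conv(\F)$ is itself a
rational polytope that satisfies the bounds of Theorem~\ref{thm:upper}.
\end{corollary}
\begin{proof}
Under Assumption~\ref{as:linking}, $\F$ is closed \citep[Proposition~2]{TR}, so
the first claim follows from Proposition~\ref{prop:poly}. If $\F$ is also
bounded, then $\conv(\F)$ is compact and equals $\QQ$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now force two variables of the leader onto a parabola. The equation
$s=t(t+1)/2$ is checked modulo many small primes, and the follower searches for
a prime at which the check fails. Since the follower can name a check in binary,
exponentially many primes can be used.

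\subsection{A Quadratic Relation in a Planar Cone}

For an odd prime $p$, define $e_j=(u_j,v_j)$ by
\[
e_0=(0,1),\qquad u_{j+1}=u_j+v_j,\qquad v_{j+1}=v_j+pu_{j+1}.
\]
Put $\lambda_p(u,v)=u_pv-v_pu$, and let
\[
C_p=\{(u,v)\in\R^2\mid u\ge0,\ \lambda_p(u,v)\ge0\}
\]
be the cone spanned by $e_0$ and $e_p$. Every nonzero integer point of $C_p$ has
$v\ge1$. Such a point is \emph{irreducible} if it is not a sum of two such
points.

\begin{proposition}\label{prop:cone}
The irreducible points of $C_p$ are exactly $e_0,\dots,e_p$. Their entries are
at most $(p+2)^p$, and
\[
u_j\equiv j\pmod p,\qquad v_j\equiv1+p\,\frac{j(j+1)}2\pmod{p^2}.
\]
Furthermore, $0\le\lambda_p(e_j)\le u_p-1$ for $1\le j\le p$.
\end{proposition}
\begin{proof}
The definition gives $e_{j+1}+e_{j-1}=(p+2)e_j$. This implies the bound on the
entries, and it shows that $u_{j+1}v_j-u_jv_{j+1}=1$ for all $j$. Consecutive
vectors $e_j$ therefore divide $C_p$ into unimodular cones. Each integer point
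of $C_p$ is a non-negative integer combination of two of them, so only the $e_j$
can be irreducible.

Conversely, let $\psi$ be the linear function with
$\psi(e_j)=\psi(e_{j+1})=1$. By the recurrence, $\psi(e_i)$ increases as $i$
moves away from $\{j,j+1\}$. Hence $\psi\ge1$ on all nonzero integer points of
$C_p$, and $e_j$ is irreducible.

We have $v_j=1+p(u_1+\dots+u_j)\equiv1\pmod p$. This gives the first congruence,
and substituting the first gives the second. Finally, if $1\le j\le p$ and
$\lambda_p(e_j)\ge u_p=\lambda_p(e_0)$, then $e_j-e_0$ is a nonzero integer
point of $C_p$, which contradicts irreducibility.
\end{proof}

\paragraph{Discussion.}
\citet{NP} store residues in the convergents of a continued fraction and
recognize these points by a lattice-free parallelogram. We borrow that idea from
their hardness proof for sentences with three quantifier blocks. An MIBLP offers
only two blocks, so below we pack one point for each prime into a single
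variable of the leader.

\subsection{Instances with Many Vertices and Facets}

\paragraph{Assumptions.}
All instances in this section are pure integer, satisfy
Assumptions~\ref{as:bounded} and~\ref{as:linking}, and have $G^1=0$. Their
number of constraints depends only on $r_1$ and $r_2$.

\begin{theorem}\label{thm:lower}
Fix $r_1\ge3$ and $r_2\ge7$. For all sufficiently large $\sigma$, the following
hold.
\begin{enumerate}
\item[(a)] There is such an instance for which $\conv(\F)$ has
$\Omega(\sigma^{\,r_1+2^{r_2-8}-5})$ vertices.
\item[(b)] If $r_1\le2^{r_2-5}$, there is such an instance for which $\conv(\F)$
has $\Omega(\sigma^{\,r_12^{r_2-12}})$ facets.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J=2^{r_2-7}$, and let $D$ be an integer with $1\le D<2^{r_2-6}$. For a
large integer $P$, choose distinct primes $p_1,\dots,p_J\in[P,2P]$ and put
\[
\Pi=p_1\cdots p_J,\qquad T=\lfloor\sqrt\Pi\rfloor,\qquad R=(2P+2)^{2P}+1 .
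\]

\emph{The leader.} The leader has $2D+1$ non-negative integer variables
$x=(t_1,s_1,\dots,t_D,s_D,\xi)$. With the abbreviations $t=\sum_it_i$ and
$s=\sum_is_i$, the constraints are
\[
t\le T,\qquad s\le\Pi-1,\qquad \xi\le R^J-1 .
\]

\emph{The tests.} A \emph{test} is a linear system in $x$ and five integer
unknowns $(g,u,v,a,b)$. There are two tests for each prime $p=p_i$. Both contain
the inequalities
\begin{equation}\label{eq:decode}
0\le\xi-R^{i-1}(u+Rg)\le R^{i-1}-1,\qquad 0\le u\le R-1,\qquad
0\le\lambda_p(u,v)\le u_p-1 .
\end{equation}
These have exactly one integer solution $(g,u,v)$. In it, $u$ is the $i$th digit
of $\xi$ in base $R$, and $(u,v)\in C_p$. The first test adds
\[
(a,b)\in C_p,\qquad (u-a,v-b)\in C_p,\qquad 1\le b\le v-1 .
\]
It is solvable exactly when $(u,v)$ is nonzero and not irreducible. With
$\alpha=t-u-pa$ and $\alpha'=1+ps-v-p^2b$, the second test adds
\[
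0\le\alpha\le p-1,\qquad 0\le\alpha'\le p^2-1,\qquad \alpha+\alpha'\ge1 .
\]
It is unsolvable exactly when
\begin{equation}\label{eq:cong}
u\equiv t\pmod p\qquad\text{and}\qquad v\equiv1+ps\pmod{p^2}.
\end{equation}
In addition, for each $i=1,\dots,D$, there is the test
\[
t_i+s_i\ge1,\qquad (t-t_i)+(s-s_i)\ge1 .
\]
We say that a choice $x$ of the leader \emph{passes} if no test is solvable.

We claim that $(t_1,s_1,\dots,t_D,s_D)$ extends to a passing $x$ if and only if
at most one pair $(t_i,s_i)$ is nonzero and $(t,s)$ belongs to
\[
\Gamma=\{(t,\,t(t+1)/2)\mid t=0,\dots,T\}.
\]
Suppose that $x$ passes. The last $D$ tests leave at most one nonzero pair. For
each prime $p$, the point $(u,v)$ is nonzero by \eqref{eq:cong}. It is therefore
irreducible, and so equals some $e_j$. Proposition~\ref{prop:cone} and
\eqref{eq:cong} give $j\equiv t$ and $s\equiv j(j+1)/2\equiv t(t+1)/2$ modulo
the odd prime $p$. Both $s$ and $t(t+1)/2$ lie in $[0,\Pi)$, so they are equal.

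Conversely, let $(t,s)\in\Gamma$. For each $p=p_i$, take $j\in\{1,\dots,p\}$
with $j\equiv t\pmod p$, and let $u_j$ be the $i$th digit of $\xi$. By
Proposition~\ref{prop:cone}, the solution of \eqref{eq:decode} has $(u,v)=e_j$,
and neither test for $p$ is solvable. This proves the claim.

\emph{The follower.} There are $2J+D<2^{r_2-5}$ tests. Label them with distinct
nonzero vectors of $\{0,1\}^{r_2-5}$. There is an integer $U=2^{O(P\log P)}$
such that, for every choice of the leader, each solvable test has a solution in
$[-U,U]^5$. The follower has $r_2-5$ binary variables $\eta$ and five integer
variables $y'$, with
\[
0\le y'_k\le2U\textstyle\sum_i\eta_i\qquad(k=1,\dots,5).
\]
In every test, substitute $(g,u,v,a,b)=y'-(U,\dots,U)$. Give the follower each
inequality of the test with label $\eta^\circ$, relaxed by
$M\|\eta-\eta^\circ\|_1$. This term is linear in the binary vector $\eta$. We
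take $M=2^{O(P\log P)}$ large enough to make the inequality redundant when
$\eta\ne\eta^\circ$. The follower maximizes $\sum_i\eta_i$.

The answer $y=(\eta,y')=0$ is always feasible. An answer with
$\eta=\eta^\circ$ exists exactly when the test with label $\eta^\circ$ is
solvable. We exclude each nonzero vector $\eta^\circ$ that is not a label by the
follower constraint $\|\eta-\eta^\circ\|_1\ge1$. Then $y=0$ is optimal exactly
when $x$ passes, and the face of $\conv(\F)$ on which $y=0$ is
\[
\Phi=\conv\{(x,0)\mid x\text{ passes}\}.
\]
All data have $O(P\log P)$ bits, so we may take $P=\Omega(\sigma/\log\sigma)$.
This gives
\begin{equation}\label{eq:T}
T=\Omega\left((\sigma/\log\sigma)^{2^{r_2-8}}\right).
\end{equation}

\emph{Proof of (a).} Take $D=1$. The face $\Phi$ projects onto the polygon
$\conv(\Gamma)$, so $\conv(\F)$ has at least
$T+1=\Omega(\sigma^{2^{r_2-8}-1})$ vertices. For $r_1\le4$, this suffices, after
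fixing any unused variable to zero. For $r_1\ge5$, we use the theorem of
\citet{BHL}: for fixed $d\ge2$, there are rational simplices in $\R^d$ of
encoding length at most $\varphi$ whose integer hulls have
$\Omega(\varphi^{d-1})$ vertices. Take $d=r_1-3$ and let $\varphi$ be a small
constant multiple of $\sigma$. Confine $d$ further integer variables of the
leader to an integer translate of this simplex in $\R^d_+$. The hull becomes a
Cartesian product, and its number of vertices is multiplied by
$\Omega(\sigma^{r_1-4})$.

\emph{Proof of (b).} Take $D=\lfloor(r_1-1)/2\rfloor\ge r_1/4$, and fix any
unused variable to zero. Projecting out $\xi$ maps $\Phi$ onto a polytope
$\Sigma\subseteq\R^{2D}$. By the claim, $\Sigma$ is the convex hull of $D$
copies of $\Gamma$ placed in complementary coordinate planes.

The polygon $\conv(\Gamma)$ has $T-1$ edges that avoid the origin. Each is
defined by an inequality $\psi\le1$ with $\psi$ linear. For any choice of $D$
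such edges, the inequality
\[
\psi_1(t_1,s_1)+\dots+\psi_D(t_D,s_D)\le1
\]
is valid for $\Sigma$ and tight at $2D$ linearly independent points. Hence
$\Sigma$ has at least $(T-1)^D$ facets.

Since $\dim\Phi\le2D+1$, the preimage of a facet of $\Sigma$ is a facet of
$\Phi$ or the intersection of two facets. Thus $\Phi$ has at least $(T-1)^{D/2}$
facets. So does $\conv(\F)$, because $\Phi$ is one of its faces. By
\eqref{eq:T}, $T-1=\Omega(\sigma^{2^{r_2-9}})$, and $D/2\ge r_1/8$ gives (b).
\end{proof}

\paragraph{Discussion.}
For $r_1\ge3$ and $r_2\ge7$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place
the worst-case exponent of $\sigma$ in the number of vertices between
\[
r_1+2^{r_2-8}-5\qquad\text{and}\qquad r_1+2^{r_2+2}.
\]
From $r_2=13$ on, the lower bound exceeds the single-level exponent
$r_1+r_2-1$. For the facets of pure integer instances with
$r_2\le r_1\le2^{r_2-5}$, the exponent lies between $r_12^{r_2-12}$ and
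$10\,r_12^{r_2}$. The contributions of the two levels thus add for vertices and
multiply for facets. The facet bound applies to every complete description of
$\conv(\F)$ by valid inequalities in the original variables, whichever classes
of inequalities are used.

\section{Conclusions}\label{sec:conclusions}

We have strengthened the polyhedrality theorem of \citet{TR} to a bound on the
size of the closed convex hull of every rational MIBLP. The exponent in the
vertex bound is optimal up to the absolute constant that multiplies $2^{r_2}$,
even under the assumptions of their theorem.

We have not determined that constant. The exponent for facets is settled only up
to a constant factor, and only for pure integer instances in the range stated
above. Finally, the factor of our upper bound that is independent of $\sigma$
grows very quickly with the dimension, and we have not tried to reduce it.

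\end{document}
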